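# An Elementary Proof of the Ben-Tal–Charnes Duality Theory for Relative Entropy

Claude

*Autonomous unpublished manuscript*

Charnes, Cooper and Seiford [1] studied the minimization of relative entropy under linear constraints, for finite discrete distributions, by means of an unconstrained dual program. Ben-Tal and Charnes [2] extended this duality to general measures, with finitely many bounded continuous constraint functions. Their main result, Theorems 2–5 of [2], determines when the dual is bounded and when it is solvable. It also shows that a feasible primal problem has a solution and no duality gap, and gives the optimality conditions. The proof uses Fenchel–Rockafellar duality in paired spaces, together with the conjugates and subgradients of integral functionals.

Later treatments also draw on substantial theory. Borwein and Lewis [3] use partially finite convex programming. Csiszár and Matúš [4], who allow far more general integrands, use the conjugate of the value function and the geometry of conic cores. Two recent papers give more direct arguments for parts of the subject. Halaseh, Magron and Skomra [5] obtain a feasible exponential density under a relative interior assumption, using results of [6] and [7]. Dymetman [8] derives the optimality of an exponential density from a single identity, and proves its existence for interior moments on a countable set.

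The shortest route to the whole result that we know of has three stages:

- Weak compactness of the entropy level sets in $L^1$ gives primal attainment and lower semicontinuity of the value function.
- The conjugate of the value function is computed, and biconjugation removes the gap.
- Separation arguments show that every feasible moment vector lies in the domain of the value function, and every strictly feasible one in its relative interior, where a subgradient exists.

The present paper replaces these stages by two inequalities and one passage to the limit. We prove all four theorems, boundary cases included, for finitely many bounded measurable constraint functions. The only tools beyond calculus are the convergence theorems of integration, the completeness of $L^2$, and the equivalence of norms in finite dimensions. No separation theorem, weak topology, conjugate function or relative interior is used. The theorems themselves are known, and the contribution is the proof. Borrowed ideas are credited after each lemma.

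The sections are:

1. A statement of the problem and of its dual.
2. Two preliminary inequalities.
3. Construction of a primal solution from the dual.
4. The duality theory for Problem (A).
5. The case of probability densities.
6. Generalizations.

## 1. A STATEMENT OF THE PROBLEM AND OF ITS DUAL

Let $dt$ be a non-negative measure on a measurable space $T$. We are given a positive summable function $c$, a bounded measurable map $F=(F_1,\dots,F_m):T\to\mathbb R^m$, and a vector $\theta\in\mathbb R^m$. Integrals are over $T$ with respect to $dt$ unless otherwise indicated.

A *density* is a non-negative summable function, not necessarily of integral one. For a density $u$ put

$$Au=\int uF,\qquad J(u)=\int u\log\frac uc ,$$

with $0\log 0=0$. Since $u\log(u/c)\ge -c/e$, the value $J(u)$ is well defined in $(-\infty,+\infty]$. The primal problem is

$$\inf\{J(u):\ u \text{ a density},\ Au=\theta\}. \tag{A}$$

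A density with $Au=\theta$ is *feasible*, whether or not $J(u)$ is finite. Problem (A) is *strictly feasible* if some feasible density is positive almost everywhere (a.e.).

For $x\in\mathbb R^m$ put

$$p_x=c\,e^{x\cdot F-1},\qquad D(x)=\theta\cdot x-\int p_x .$$

The dual problem is

$$\sup\{D(x):\ x\in\mathbb R^m\}. \tag{B}$$

Since $F$ is bounded, $D$ is finite and may be differentiated under the integral sign. Using also $\log(p_x/c)=x\cdot F-1$, we find

$$\nabla D(x)=\theta-Ap_x,\qquad J(p_x)=D(x)-x\cdot\nabla D(x). \tag{1}$$

This setting contains that of [2]. There $dt$ is a regular Borel measure and the unknown is the finite measure $u\,dt$, which inherits regularity from $dt$. The $F_i$ are treated there as elements of $C(T)$ with the maximum norm, so they are bounded. (Section 6 shows that the result is false without some restriction on their growth.) We do not need the assumption of [2] that the constraints are irreducible.

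## 2. TWO PRELIMINARY INEQUALITIES

The first inequality is weak duality with a remainder. We write $\|\cdot\|_2$ for the norm of $L^2(dt)$.

**Lemma 1.** *For every density $u$ and every $x\in\mathbb R^m$,*

$$\|\sqrt u-\sqrt{p_x}\|_2^2\ \le\ J(u)-D(x)+x\cdot(\theta-Au). \tag{2}$$

**Proof.** For $a,b>0$, the bound $\log s\ge 1-1/s$ at $s=\sqrt{a/b}$ gives $a\log(a/b)\ge 2a-2\sqrt{ab}$. Thus

$$(\sqrt a-\sqrt b)^2\le a\log(a/b)-a+b, \tag{3}$$

and this also holds for $a=0$. With $a=u$ and $b=p_x$, the right side equals $u\log(u/c)-u\,x\cdot F+p_x$. Integration gives (2). □

Lemma 1 combines two classical facts: the bound of the squared Hellinger distance by the Kullback–Leibler divergence, and the identity for exponential families emphasized in [8].

The second inequality will give both the boundedness and the solvability of (B).

**Lemma 2.** *If $u$ is feasible, there is a finite constant $C$ such that*

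$$D(x)\le C-\tfrac12\int |x\cdot F|\,u\qquad\text{for all }x\in\mathbb R^m. \tag{4}$$

**Proof.** Let $d\mu=u\,dt$ and $\|f\|=\int|f|\,d\mu$. The functions $f=x\cdot F$, taken modulo $\mu$-null functions, form a finite dimensional subspace of $L^\infty(\mu)$. By the equivalence of norms there is a $K>0$, independent of $x$, such that

$$|f|\le K\|f\|\qquad \mu\text{-a.e.}$$

Since $\mu$ is finite and $c>0$, we can choose $N>0$ so large that $E=\{u>Nc\}$ has $\mu(E)\le 1/(4K)$.

Feasibility gives $\theta\cdot x=\int f\,d\mu$. Write $f^+=\max(f,0)$, and use $u\le Nc$ off $E$ and $f^+\le K\|f\|$ on $E$:

$$\theta\cdot x+\|f\|=2\int f^+d\mu\ \le\ 2N\int cf^+ +\tfrac12\|f\| .$$

Subtracting $\int p_x+\tfrac12\|f\|$ from both sides, we get

$$D(x)+\tfrac12\|f\|\le\int c\,\bigl(2Nf^+-e^{f-1}\bigr).$$

The function $s\mapsto 2Ns^+-e^{s-1}$ is bounded above on $\mathbb R$, and $c$ is summable. Hence the right side is bounded above independently of $x$. □

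Truncation of a feasible density is a familiar device. It is ordinarily used to produce a second, better behaved density with the same moments; for results of that kind see [3] and [7]. Here it is applied directly to $D$, and no second density is needed.

## 3. CONSTRUCTION OF A PRIMAL SOLUTION FROM THE DUAL

**Lemma 3.** *If $\beta=\sup D$ is finite, there is a feasible density $\bar u$ with $J(\bar u)\le\beta$.*

**Proof.** For $n=1,2,\dots$ the continuous function $D(x)-|x|^2/(2n)$ tends to $-\infty$ as $|x|\to\infty$. It therefore has a maximizer $x_n$, and $\nabla D(x_n)=x_n/n$. Comparison with $x=0$ gives $|x_n|^2\le 2n(\beta-D(0))$, so $x_n/n\to0$. By (1), the densities $u_n=p_{x_n}$ satisfy

$$\theta-Au_n=\frac{x_n}{n}\to0,\qquad J(u_n)=D(x_n)-\frac{|x_n|^2}{n}\le\beta . \tag{5}$$

Given $\varepsilon>0$, fix $x$ with $\beta-D(x)<\varepsilon^2$. By (2) and (5), for all large $n$,

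$$\|\sqrt{u_n}-\sqrt{p_x}\|_2^2\le\beta-D(x)+x\cdot\frac{x_n}{n}<\varepsilon^2 .$$

So the $\sqrt{u_n}$ eventually lie in one ball of radius $\varepsilon$. As $\varepsilon$ is arbitrary, they form a Cauchy sequence in $L^2$. Let $g$ be its limit and put $\bar u=g^2$. Then

$$\int|u_n-\bar u|\le\|\sqrt{u_n}-g\|_2\,\|\sqrt{u_n}+g\|_2\to0 .$$

Since $F$ is bounded, $A\bar u=\lim Au_n=\theta$.

Finally, $u_n\to\bar u$ a.e. along a subsequence. Fatou's lemma, applied to $u_n\log(u_n/c)+c/e\ge0$, gives $J(\bar u)\le\beta$. □

The idea of obtaining an entropy minimizer from a Cauchy sequence goes back to Csiszár [6]. The closest precedent for the limiting step is the existence theorem for generalized dual solutions in [4, Theorem 9.5]; our $\bar u$ is such a solution. A vanishing penalty is a standard way to produce almost critical points, as in the proof of Gordan's theorem in [9, Chapter 2]. Its role here is to yield (5) explicitly, with no prior knowledge of the value function or its conjugate.

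## 4. THE DUALITY THEORY FOR PROBLEM (A)

The assumptions are those of Section 1. Theorems 1–4 below contain, respectively, Theorems 2–5 of [2].

**Theorem 1.** *Problem (B) has a maximizer if and only if (A) is strictly feasible.*

**Proof.** At a maximizer $\bar x$ we have $\nabla D(\bar x)=0$, so the positive density $p_{\bar x}$ is feasible by (1).

Conversely, let $u$ be feasible and positive a.e. With $f=x\cdot F$ we have $D(x)=\int(uf-ce^{f-1})$, which depends only on the a.e. class of $f$. Choose among the $F_i$ a basis of their span modulo null functions, and let $L\subset\mathbb R^m$ be the corresponding coordinate subspace. Then $D$ takes all its values on $L$, and $x\mapsto\int|x\cdot F|\,u$ is a norm on $L$. By (4), the non-empty closed set $\{x\in L: D(x)\ge D(0)\}$ is bounded. Hence $D$ attains its supremum. □

**Theorem 2.** *The value $\sup(\mathrm B)$ is finite if and only if (A) is feasible.*

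**Proof.** Lemma 2 gives the "if" part and Lemma 3 the "only if" part. □

**Theorem 3.** *A feasible Problem (A) has a minimizer, unique up to null sets, and*

$$\min(\mathrm A)=\sup(\mathrm B)<\infty .$$

*Under strict feasibility, $\min(\mathrm A)=\max(\mathrm B)$.*

**Proof.** By Theorem 2, $\beta=\sup D$ is finite. For feasible $u$, inequality (2) reads

$$J(u)-D(x)\ \ge\ \|\sqrt u-\sqrt{p_x}\|_2^2\ \ge\ 0 . \tag{6}$$

Thus $J(u)\ge\beta$, and the density of Lemma 3 attains this bound. If $u$ and $v$ are both minimizers, (6) gives $\|\sqrt u-\sqrt v\|_2\le2\sqrt{\beta-D(x)}$ for every $x$, so $u=v$ a.e. The last assertion follows from Theorem 1. □

**Theorem 4.** *A density $\bar u$ and a vector $\bar x$ solve (A) and (B), respectively, if and only if $\bar u$ is feasible and*

$$\bar u=c\,e^{\bar x\cdot F-1}\quad\text{a.e.} \tag{7}$$

**Proof.** If both are optimal, then $J(\bar u)=D(\bar x)$ by Theorem 3, and (6) gives (7).

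Conversely, suppose $\bar u=p_{\bar x}$ is feasible. By (1), $\nabla D(\bar x)=0$ and $J(\bar u)=D(\bar x)$. By (6), both are optimal. □

**Remark.** The argument also settles two points left open by the proof of Theorem 3 in [2].

First, that proof takes the cone $\{Au: u\text{ a density}\}$ to be closed, which need not be so. For Lebesgue measure on $[0,1]$ and $F(t)=(1,t)$, the cone contains every point $(1,1/(2n))$ but not $(1,0)$. Lemma 3 needs no closedness.

Second, weak duality bounds (B) only once a feasible density with finite $J$ is known. Lemma 2 applies to any feasible density.

## 5. THE CASE OF PROBABILITY DENSITIES

Suppose that $dt$ is not the zero measure, and let (A′) be Problem (A) with the further constraint $\int u=1$. This is Problem (A) for the data $(F,1)$ and $(\theta,1)$. Its dual objective is

$$\theta\cdot x+s-e^{s-1}Z(x),\qquad\text{where } Z(x)=\int c\,e^{x\cdot F}.$$

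For fixed $x$, the only maximizer in $s\in\mathbb R$ is $s=1-\log Z(x)$. Eliminating $s$, as in [2, Section 6], leaves

$$\sup\{\theta\cdot x-\log Z(x):\ x\in\mathbb R^m\}. \tag{B′}$$

Theorems 1–4 therefore hold for the pair (A′), (B′), with (7) replaced by $\bar u=c\,e^{\bar x\cdot F}/Z(\bar x)$ a.e.

## 6. GENERALIZATIONS

The boundedness of $F$ can be relaxed.

**Proposition.** *Let $F:T\to\mathbb R^m$ be measurable, with*

$$\int c\,e^{\lambda|F|}<\infty\qquad\text{for every }\lambda>0, \tag{8}$$

*and include $\int u|F|<\infty$ in the definition of feasibility. Then Theorems 1–4 remain valid.*

**Proof.** Boundedness was used in three places.

(i) *Formulas (1) and (2).* Condition (8) supplies the dominating functions needed for (1), and makes $p_x|F|$ summable. Lemma 1 holds, with the same proof, whenever $u|F|$ is summable.

(ii) *The choice of $K$ and $N$ in Lemma 2.* Choose among the $F_i$ a basis of their span in $L^1(\mu)$. By the equivalence of norms there is a $K>0$ such that each $f=x\cdot F$ agrees $\mu$-a.e. with some $y\cdot F$ having $|y|\le K\|f\|$. Hence $|f|\le K\|f\|\,|F|$ $\mu$-a.e. Choose $N$ so that $\int_E|F|\,d\mu\le1/(4K)$. Then $2\int_E f^+d\mu\le\frac12\|f\|$, as before.

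(iii) *The relation $A\bar u=\lim Au_n$ in Lemma 3.* Taking $b=ce^{\lambda|F|-1}$ in (3) gives

$$\lambda|F|u\le u\log(u/c)+ce^{\lambda|F|-1}.$$

Since $u\log(u/c)\ge-c$, every density with $J(u)\le\beta$ therefore satisfies

$$\int_{\{|F|>R\}}|F|\,u\ \le\ \frac1\lambda\Bigl(\beta+\int c+\int_{\{|F|>R\}}c\,e^{\lambda|F|}\Bigr).$$

This applies to all the $u_n$. It also applies to $\bar u$, because the proof of $J(\bar u)\le\beta$ did not use boundedness. In particular $\bar u|F|$ is summable. The right side can be made arbitrarily small by taking first $\lambda$ and then $R$ large. On $\{|F|\le R\}$ the moments converge, because $u_n\to\bar u$ in $L^1$. Thus $Au_n\to A\bar u$. □

Some restriction on $F$ is necessary. Take Lebesgue measure on $T=[1,\infty)$, with $c(t)=t^{-3}$, $F(t)=t$ and $\theta=1$. The positive density $u=c$ is feasible. Here $D(x)=-\infty$ for $x>0$, while $D$ is continuous on $(-\infty,0]$ and $D'(x)\ge1-1/e$ for $x<0$. Hence $\sup(\mathrm B)=D(0)$. Inequality (2) at $x=0$ does not involve $F$, and it shows that the only density with $J(u)=D(0)$ is $c/e$. Its moment is $1/e\ne\theta$, so the conclusion of Theorem 3 fails.

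The closing section of [2] also sketches extensions to other integrands and to constraints with values in a Hilbert space. These lie outside its main result and are not treated here.
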